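\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tabularx}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{Rebalanced Subagging Makes Empirical Risk Minimization\\ Minimax Optimal for Smooth Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization (ERM) with the zero--one loss does not profit from a smooth data distribution: for halfspaces, its excess risk on $N$ observations stays at $N^{-2/3}$. Averaging ERMs fitted on subsamples is known to help in fixed dimension, but how much of the loss it can recover has remained open. We show that it can recover all of it. Our procedure, rebalanced subagging, runs an unmodified ERM solver on small subsamples whose class proportions are tilted at random, and returns a fixed linear combination of the answers. The proof rests on a dimension-free inequality that bounds the bias of ERM by a generalization gap. For every integer smoothness $\alpha\ge2$ we obtain
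(a) the excess risk $(d/N)^{2\alpha/(2\alpha+1)}$ for halfspaces with $d$ parameters, for all $N\ge d$;
(b) the excess risk $N^{-2/(2+1/\alpha+D/\kappa)}$ for $\kappa$-smooth decision boundaries in $D$ variables; and
(c) matching minimax lower bounds.
No logarithmic factor is lost, and ties may be broken arbitrarily.
\end{abstract}

\section{Introduction}
Minimizing the number of training mistakes is one of the oldest rules in statistical learning, and many algorithms call it as a subroutine. On a smooth distribution, however, it wastes data. For halfspaces, ERM is the maximum score estimator of Manski (1975). Kim and Pollard (1990) found its limit law, which shows that, in probability,
\begin{equation}\label{eq:cube}
R(\widehat\beta)-R(\beta^*)\asymp N^{-2/3};
\end{equation}
here $R$ is the misclassification probability and $\beta^*$ is the best halfspace. Mukherjee et al.\ (2021) studied the same estimator when the dimension $d$ grows.

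If the class densities have $\alpha$ derivatives, the optimal rate is $N^{-2\alpha/(2\alpha+1)}$ (Horowitz, 1992, 1993). The standard way to attain it is to give up ERM and optimize a kernel-smoothed criterion. See Feng et al.\ (2022) for a sparse version and Chen et al.\ (2024) for a distributed one. A similar gap appears in nonparametric classification, between the rates of ERM (Mammen and Tsybakov, 1999; Tsybakov, 2004) and those of plug-in rules (Audibert and Tsybakov, 2007).

Another approach keeps ERM and averages it over subsamples. Banerjee et al.\ (2019) discovered that this can improve a cube-root rate. For a one-dimensional threshold they obtained the squared error $N^{-3/4}$, and they asked how small the bias is, and hence how fast averaging can be, as a function of the smoothness. The bounds of Shi et al.\ (2018) give $N^{-5/7}$ in any fixed dimension and $N^{-10/13}$ in dimension one, up to logarithms. This leaves the following problem: \emph{can an average of zero--one ERMs attain the minimax rate?}

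There are three obstacles. (a) The empirical risk is piecewise constant, so the bias cannot be read off a Taylor expansion. (b) The Gaussian approximations used in its place are tied to a fixed dimension. (c) Even a bias of order $b^{-2/3}$ on blocks of size $b$ leads only to the rate $N^{-4/5}$, which is suboptimal for every $\alpha>2$.

We answer the question affirmatively for every $d$ and every integer $\alpha\ge2$. To remove (a) and (b), we use the fact that the minimal training error is unchanged when the data are sheared. Combined with a replace-one comparison, this bounds the bias by $(d/b)^{2/3}$ without any distributional approximation. To remove (c), we call the solver several times on each block with randomly tilted class proportions. We prove that the errors of these calls are almost uncorrelated, although they come from the same data. A recent preprint (arXiv:2612.50438) studies optimal rates of distributional approximation for the maximum score estimator. Results of that kind can also control the bias for fixed $d$, so we claim no priority for plain averaging in fixed dimension.

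Section~\ref{sec:erm} describes the classifiers and the solver, and Section~\ref{sec:sub} the subsampling scheme. Halfspaces are analyzed in Section~\ref{sec:est} and smooth boundaries in Section~\ref{sec:np}. Section~\ref{sec:con} concludes. All proofs are in Appendix A.

We write $Pf$ for the mean of $f$ on a fresh observation and $P_nf$ for its average over $n$ observations. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $x_\pm=\max(\pm x,0)$. We put $\rho(\beta,\beta')=\min(\|\beta-\beta'\|,1)$. The variance of a random vector is the trace of its covariance matrix. The positive constants $c,C$, and those hidden in $\lesssim$, depend only on $K$ and $\alpha$ below, and also on $\kappa$ and $D$ in Section~\ref{sec:np}. They never depend on $d$, $b$ or $N$.

\section{Empirical risk minimization over halfspaces}\label{sec:erm}
We observe $N$ independent copies of $(U,Z,Y)\in\R\times\R^d\times\{-1,1\}$. The classifier with parameter $\beta\in\R^d$ predicts $1$ when $U\ge\beta\cdot Z$. Fixing the coefficient of one continuous feature is the usual normalization (Horowitz, 1992). The vector $Z$ may contain a constant and discrete features. With $I_\beta=\mathbf 1\{U\ge\beta\cdot Z\}$, the risk is
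\[
R(\beta)=\mathbb P(Y=1)-\E[YI_\beta].
\]

A \emph{solver} maps a finite labeled sample to some $\widehat\beta\in\R^d$ with the smallest number of mistakes. It may choose among minimizers in any measurable way, also at random. The set of minimizers can be unbounded, so we project the answer onto the ball of radius $K+2$, where $K$ is a known bound on $\|\beta^*\|$. The projected answer is denoted by $\widetilde\beta$.

\section{Rebalanced subagging}\label{sec:sub}
Fix a block size $b$ with $d\le b\le N$, and set
\[
q=\lfloor N/b\rfloor,\qquad h=(d/b)^{1/3}.
\]
\emph{Plain subagging} cuts the sample into $q$ consecutive blocks of size $b$, runs the solver on each block, and returns the mean $\overline\beta_{\rm plain}$ of the projected answers. Averaging over resamples goes back to Breiman (1996) and B\"uhlmann and Yu (2002). For disjoint blocks see Zhang et al.\ (2013) and Politis (2024).

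Averaging over blocks divides the variance by $q$ and leaves the bias unchanged. To reduce the variance without making the blocks smaller, we also subsample inside each block. For $\tau\in\R^d$, define the retention probability
\[
\pi_\tau(z,y)=\tfrac12-\tfrac14\,y\sin(\tau\cdot z)\in[\tfrac14,\tfrac34].
\]
Rejection sampling of this kind is a familiar way to impose misclassification costs (Elkan, 2001; Zadrozny et al., 2003). Here the costs are artificial, and Richardson extrapolation cancels their effect on the target. Algorithm~\ref{alg} gives the details. Its second tuning parameter is the size $w\in[h,1]$ of the tilt.

\begin{algorithm}[htbp]
\caption{Rebalanced subagging of order $\alpha$}\label{alg}
\begin{tabularx}{\textwidth}{lX}
Step 1 & Cut the sample into $q$ consecutive blocks of size $b$.\\
Step 2 & For a given block, draw $\tau$ with independent $N(0,w^2/d)$ coordinates. For each $r=1,\dots,\alpha$, keep every observation of the block independently with probability $\pi_{r\tau}(Z_i,Y_i)$. Run the solver on the kept observations to get $\widetilde\beta_r$.\\
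Step 3 & Form $T=\sum_{r=1}^{\alpha}(-1)^{r-1}\binom{\alpha}{r}\widetilde\beta_r$.\\
Step 4 & Carry out Steps 2 and 3 independently $k=\lceil w/h\rceil$ times on every block. Return the mean $\overline\beta$ of the $qk$ values of $T$.
\end{tabularx}
\end{algorithm}

\begin{Example}[Thresholds on the line]\normalfont
Let $d=1$ and $Z=1$, and suppose that $\eta(u)=\E[Y\mid U=u]$ is increasing. After rebalancing, the best threshold solves $\eta(u)=\frac12\sin\tau$. Informally, the error of ERM is determined by the observations within distance $h$ of this point. Tilts of size $w$ therefore explore about $w/h$ separate stretches of one block. In this case the method resembles kernel smoothing of an isotonic fit (Mammen, 1991). In high dimension there is no ordering to exploit, and our proof works with the minimal training error as a function of $\tau$.
\end{Example}

\section{Estimation of a halfspace}\label{sec:est}
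Let $p_y(u\mid z)$ be the joint density of $(U,Y)$ given $Z=z$. Put $p=p_1+p_{-1}$ and $g=p_1-p_{-1}$. Primes on these functions denote derivatives in $u$. For an integer $\alpha\ge2$ and a constant $K\ge1$, we assume the following.
\begin{itemize}
\item A1: $\E\exp\{(v\cdot Z)^2/K^2\}\le2$ for every unit vector $v$.
\item A2: Each $p_y(\cdot\mid z)$ is $\alpha$ times continuously differentiable on $\R$, and its derivatives of orders $0,\dots,\alpha$ are bounded by $K$. The score $\psi=p_Y'(U\mid Z)/p_Y(U\mid Z)$ satisfies $\E\psi^6\le K$.
\item A3: There is $\beta^*$ with $\|\beta^*\|\le K$ such that $R(\beta)-R(\beta^*)\ge\rho(\beta,\beta^*)^2/K$ for all $\beta$.
\end{itemize}

\begin{Remark}
The setting is agnostic: the Bayes rule need not be a halfspace. Smoothness is required in the single variable $u$. Logistic and probit models with standard Gaussian features and bounded $\|\beta^*\|$ satisfy A1--A3 for every $\alpha$, with $K$ independent of $d$.
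\end{Remark}

\subsection{A bias inequality for empirical risk minimizers}
Our first result concerns an arbitrary family of bounded losses.

\begin{Theorem}\label{thm:bias}
Let $O_1,\dots,O_n$ be independent with law $P$, and let $\{\ell_\theta\}$ be uniformly bounded. Let $\widehat\theta$ attain $V=\min_\theta\sum_i\ell_\theta(O_i)$. Suppose that $s\in L_2(P)$ satisfies
\begin{equation}\label{eq:inv}
Ps=0,\qquad \E[V s(O_1)]=0 .
\end{equation}
Fix any $\theta^\circ$ and put $\Delta=\ell_{\widehat\theta}-\ell_{\theta^\circ}$. Then
\begin{equation}\label{eq:bias}
\E\,P(s\,\ell_{\widehat\theta})\le
\E\,(P-P_n)\{(1+s_+)\Delta\}
+\big(1+\|s\|_{L_2(P)}\big)^2\sqrt{\E P\Delta^2/n}.
\end{equation}
\end{Theorem}

We apply this with $s$ equal to the score of a flow on the sample space that maps the class of losses onto itself. The left side of \eqref{eq:bias} is then the expected derivative of the risk at $\widehat\theta$ along the flow. The main term on the right is a weighted generalization gap. In our application the gap has the size of the \emph{squared} estimation error, so the bias is of second order. The idea of studying a maximizer through derivatives of the expected maximum appears, for continuous processes on the line, in Pimentel (2014).

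\subsection{Error bounds for the subagging estimators}
For plain subagging, Theorem~\ref{thm:bias} gives the following.

\begin{Theorem}\label{thm:plain}
Assume A1--A3. The projected answer of the solver on $b\ge d$ observations satisfies
\[
\E\|\widetilde\beta-\beta^*\|^2\lesssim(d/b)^{2/3},\qquad
\|\E\widetilde\beta-\beta^*\|\lesssim(d/b)^{2/3}.
\]
Consequently, for $N\ge d$ and $b=\lceil d(N/d)^{3/5}\rceil$,
\[
\E R(\overline\beta_{\rm plain})-R(\beta^*)\lesssim(d/N)^{4/5}.
\]
\end{Theorem}

This bound does not improve with $\alpha$. Our main theorem shows that rebalancing removes the restriction.

\begin{Theorem}\label{thm:main}
Assume A1--A3. For $d\le b\le N$ and $h\le w\le1$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E R(\overline\beta)-R(\beta^*)\lesssim\E\|\overline\beta-\beta^*\|^2
\lesssim\frac{d}{Nw}+w^{2\alpha}+\Big(\frac db\Big)^{4/3}.
\end{equation}
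In particular, the choices $w=(d/N)^{1/(2\alpha+1)}$ and $b=\lceil d(N/d)^{3\alpha/(4\alpha+2)}\rceil$ give
\[
\E R(\overline\beta)-R(\beta^*)\lesssim(d/N)^{2\alpha/(2\alpha+1)}
\qquad\text{for all }N\ge d .
\]
With these choices the solver is called at most $C\sqrt{N/d}$ times, each time on at most $\lceil d^{1/4}N^{3/4}\rceil$ observations.
\end{Theorem}

The first two terms in \eqref{eq:main} are the variance and squared bias of a kernel estimator with bandwidth $w$, although no loss has been smoothed. The blocks can be held on separate machines, each of which sends one vector in $\R^d$.

\subsection{Optimality}
The next bound is a dimension-explicit version of that of Horowitz (1993); compare Feng et al.\ (2022). We prove it so that the upper and lower bounds refer to exactly the same class.

\begin{Theorem}\label{thm:low}
Let $K$ exceed a constant depending on $\alpha$, and let $N\ge d$. For every learning rule, whether or not it outputs a halfspace, some distribution satisfying A1--A3 makes its expected excess risk at least $c\,(d/N)^{2\alpha/(2\alpha+1)}$.
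\end{Theorem}

\begin{Remark}
The gain over a single ERM is real in every dimension. Take $\alpha=2$, and let $v_b$ be the worst-case value of $\E\|\widetilde\beta-\beta^*\|^2$ on $b$ observations. Applying Theorems~\ref{thm:plain} and \ref{thm:low} to an average of $q$ blocks gives $(h^3/q)^{4/5}\lesssim v_b/q+h^4$. Choose $q=\lfloor c'h^{-2}\rfloor$ with $c'$ small. Then $v_b\gtrsim h^2$ whenever $b\ge Cd$. By A3, every solver has worst-case excess risk at least $c\,(d/b)^{2/3}$.
\end{Remark}

\section{Prediction with a smooth decision boundary}\label{sec:np}
Theorem~\ref{thm:main} allows misspecification, so it can be applied locally. Let the features be $(U,X)$ with $X\in[0,1]^D$, and define $p_y$, $g$ and $\psi$ conditionally on $X$. We assume the following.
\begin{itemize}
\item B1: $X$ has a density with values in $[1/K,K]$.
\item B2: A2 holds with $X$ in place of $Z$, and $\E[\psi^6\mid X]\le K$.
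\item B3: For some function $\gamma$ whose H\"older norm of order $\kappa>0$ is at most $K$, $g(u\mid x)$ has the sign of $u-\gamma(x)$. Moreover, $|g(u\mid x)|\ge|u-\gamma(x)|/K$ whenever $|u-\gamma(x)|\le1$.
\end{itemize}
Thus $u=\gamma(x)$ is the Bayes boundary. Divide $[0,1]^D$ into cubes of side $1/M$, where
\[
M=\big\lceil N^{1/\{\kappa(2+1/\alpha)+D\}}\big\rceil .
\]
Rescale each cube to the unit cube, and let $Z$ list the monomials of degree at most $\lceil\kappa\rceil$ in the rescaled position. Run Algorithm~\ref{alg}, tuned as in Theorem~\ref{thm:main}, on the first $n_0=\lfloor NM^{-D}/(2K)\rfloor$ observations in the cube. Use a sufficiently large constant as the projection radius. If a cube has too few observations, predict $1$ there.

\begin{Theorem}\label{thm:np}
Under B1--B3, the expected risk of this classifier exceeds the Bayes risk by at most
\[
C\,N^{-2/(2+1/\alpha+D/\kappa)} .
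\]
If $K$ is large enough, no learning rule has a smaller worst-case order over B1--B3.
\end{Theorem}

The classical rate for ERM over such boundaries is $N^{-2/(3+D/\kappa)}$ (Mammen and Tsybakov, 1999; Tsybakov, 2004), which is our formula with $\alpha=1$. For $\kappa=\alpha$ we obtain $N^{-2\alpha/(2\alpha+D+1)}$. This is the plug-in rate of Audibert and Tsybakov (2007) for margin exponent one, although we require no smoothness of the densities in $x$.

\section{Conclusions}\label{sec:con}
An unmodified zero--one ERM solver, run on subsamples and averaged, is enough to reach the minimax rate on smooth distributions. Plain subagging does so for twice differentiable densities, and rebalanced subagging does so for every higher order. This holds for halfspaces in any dimension and for nonparametric boundaries.

The guarantees have limits. They assume an exact solver, and exact minimization is NP-hard when $d$ is part of the input. The tuning uses the smoothness and a bound on $\|\beta^*\|$. We average parameters and make no claim about majority votes. We have not optimized the constants or tested the method numerically.

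\appendix
\setcounter{section}{1}
\section*{\textsc{Appendix A: Proofs}}
We use the following standard facts, in which $C$ is universal. See Boucheron et al.\ (2005, 2013) for (F1)--(F3), Nualart (2006, Section 1.3) for (F4), and Tsybakov (2009) for (F5).
\begin{itemize}
\item[(F1)] If $|f|\le L$, then $|(P_b-P)f|\le C(\sqrt{xPf^2/b}+Lx/b)$ with probability at least $1-2e^{-x}$.
\item[(F2)] Suppose a class of sets has at most $e^H$ traces on any $2b$ points. With probability at least $1-4e^{-x}$, all its members satisfy $P_bA\le2PA+C(H+x)/b$. A class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/b}$.
\item[(F3)] For a function $V$ of independent variables, $\Var V\le\sum_i\E(V^{(i)}-V)_+^2$. Here $V^{(i)}$ is computed with the $i$th variable replaced by an independent copy.
\item[(F4)] Let $\tau$ have independent $N(0,\sigma^2)$ coordinates, and let $A$ be a compactly supported Lipschitz vector field. Put $\delta A=A\cdot\tau/\sigma^2-\operatorname{div}A$. Then $\E[A\cdot\nabla F]=\E[F\,\delta A]$ for $F\in C^1$, and $\E(\delta A)^2\le\E\|A\|^2/\sigma^2+\E\|\nabla A\|_{\rm HS}^2$.
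\item[(F5)] If $m$ laws are each within Kullback--Leibler divergence $H$ of one reference law, every test among them has average error at least $1-(H+\log2)/\log m$.
\end{itemize}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:bias}}}]
Put $a=1+s_+$ and $\bar a=1+s_-$. By \eqref{eq:inv} and the symmetry of $V$,
\[
\mu:=Pa=P\bar a\ge1,\qquad \E[Va(O_i)]=\E[V\bar a(O_i)]\quad\text{for each }i.
\]
Let $O'$ be a fresh observation, and let $V^{(i)}$ be the minimum after $O_i$ is replaced by $O'$. By independence,
\[
\E[V^{(i)}a(O_i)\bar a(O')]=\mu\,\E[V\bar a(O_i)]=\mu\,\E[Va(O_i)]=\E[Va(O_i)\bar a(O')].
\]
Since $\widehat\theta$ is a candidate in the problem defining $V^{(i)}$, we have $V^{(i)}-V\le\ell_{\widehat\theta}(O')-\ell_{\widehat\theta}(O_i)$. Multiply by $a(O_i)\bar a(O')>0$, take expectations and average over $i$. This gives
\[
0\le\E\big[P_na\cdot P(\bar a\ell_{\widehat\theta})-\mu P_n(a\ell_{\widehat\theta})\big].
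\]
Divide by $\mu$ and use $s=a-\bar a$ to get
\[
\E P(s\ell_{\widehat\theta})\le\E(P-P_n)(a\ell_{\widehat\theta})
+\mu^{-1}\E\big[(P_n-P)a\cdot P(\bar a\ell_{\widehat\theta})\big].
\]
Both terms on the right vanish when $\widehat\theta$ is replaced by the fixed $\theta^\circ$. We may therefore replace $\ell_{\widehat\theta}$ by $\Delta$ in them. By the Cauchy--Schwarz inequality, the last term is then at most $(Pa^2/n)^{1/2}(P\bar a^2\cdot\E P\Delta^2)^{1/2}$. This proves \eqref{eq:bias}.
\end{proof}

To treat both schemes together, write $O=(U,Z,Y,B)$, where the retention indicator $B$ is conditionally Bernoulli with mean $\pi(Z,Y)$. Here $\pi$ is either $1$ or $\pi_\tau$. The solver minimizes $P_b\ell_\beta$ with $\ell_\beta=-BYI_\beta$. The function $R_\pi(\beta)=P\ell_\beta$ has gradient
\begin{equation}\label{eq:grad}
\nabla R_\pi(\beta)=\E\Big[Z\sum_y y\,\pi(Z,y)\,p_y(\beta\cdot Z\mid Z)\Big].
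\end{equation}
For $\pi=\pi_\tau$ we write $R_\tau$. By A1 and H\"older's inequality, $\E\prod_{i=0}^j|v_i\cdot Z|\le C$ for unit vectors $v_i$ and $j\le\alpha$. Hence \eqref{eq:grad} is $\alpha$ times continuously differentiable in $(\tau,\beta)$, and its derivatives of orders $0,\dots,\alpha$ have operator norm at most $C$.

Also, $p_y+xp_y'+Kx^2/2\ge0$ for every real $x$, by Taylor's theorem. Therefore
\begin{equation}\label{eq:gl}
(p_y')^2\le2Kp_y .
\end{equation}

\begin{Lemma}\label{lem:pop}
There is $c_0>0$ such that the following hold for $\|\tau\|\le c_0$.
\begin{itemize}
\item[(i)] $R_\tau$ has a minimizer $\beta_\tau$, with $\beta_0=\beta^*$ and $\|\beta_\tau-\beta^*\|\le1$. For all $\beta$, $R_\tau(\beta)-R_\tau(\beta_\tau)\gtrsim\rho(\beta,\beta_\tau)^2$.
\item[(ii)] The derivatives of $\tau\mapsto\beta_\tau$ of orders $1,\dots,\alpha$ have norm at most $C$.
\item[(iii)] The matrix $J_\tau=\frac14\E[\cos(\tau\cdot Z)\,p(\beta_\tau\cdot Z\mid Z)\,ZZ^\top]$ has eigenvalues at least $c$ and is $C$-Lipschitz in $\tau$.
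\end{itemize}
\end{Lemma}

\begin{proof}
By A3, the eigenvalues of $\nabla^2R(\beta^*)$ are at least $2/K$. The Hessian is Lipschitz, so its eigenvalues are at least $1/K$ on a ball around $\beta^*$ of some constant radius $r_0\le1$. Up to an additive constant,
\[
2R_\tau(\beta)=R(\beta)+\tfrac12\E[\sin(\tau\cdot Z)I_\beta].
\]
The last term and its first two derivatives in $\beta$ are at most $C\|\tau\|$ in norm. For small $c_0$, the function $R_\tau$ is therefore $c$-strongly convex on the ball. By A3, it exceeds $R_\tau(\beta^*)+c$ whenever $\|\beta-\beta^*\|\ge r_0/2$. This proves (i).

The implicit function theorem applies to $\nabla R_\tau(\beta_\tau)=0$. Differentiating this identity $j\le\alpha$ times expresses the $j$th derivative of $\beta_\tau$ as the inverse Hessian applied to a bounded number of terms. Each term is a derivative of \eqref{eq:grad} composed with lower derivatives of $\beta_\tau$. Induction gives (ii).

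The Lipschitz property in (iii) follows from A1, A2 and (ii). By \eqref{eq:gl}, $|g'|\le2\sqrt{Kp}$. For a unit vector $v$, the Cauchy--Schwarz inequality then gives
\[
2/K\le\E[(v\cdot Z)^2g'(\beta^*\cdot Z\mid Z)]\lesssim(v^\top J_0v)^{1/2}.
\]
Decreasing $c_0$ extends this lower bound to $J_\tau$.
\end{proof}

Call a random variable $\Gamma\ge0$ \emph{light} if $\mathbb P(\Gamma>Ct)\le e^{-dt}$ for all $t\ge1$. By a union bound, the maximum of at most $6^d$ light variables has fourth moment at most $C$.

\begin{Lemma}\label{lem:ep}
Let $a$ be a function of $O$ with $|a|\le(1+|\psi|)(1+|v\cdot Z|)$ for some unit vector $v$. Put $a^>=|a|\mathbf 1\{|a|>h^{-1/2}\}$. For each fixed $\beta^\circ$ there is a light $\Gamma$ such that, for all $\beta$,
\[
|(P_b-P)\{a(I_\beta-I_{\beta^\circ})\}|\le\Gamma h\{h+\rho(\beta,\beta^\circ)\}+(P_b+P)a^> .
\]
Moreover, $Pa^>\lesssim h^2$. If $|a|\le1+|v\cdot Z|$, the last term of the display can be omitted.
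\end{Lemma}

\begin{proof}
H\"older's inequality gives $P|a|^5\le C$, so $Pa^>\lesssim h^2$. Integrating over $u$ between $\beta\cdot Z$ and $\beta'\cdot Z$, and using \eqref{eq:gl}, gives
\begin{equation}\label{eq:inc}
P\{(1+a^2)|I_\beta-I_{\beta'}|\}\lesssim\E\big[(1+|v\cdot Z|)^2|(\beta-\beta')\cdot Z|\big]\lesssim\|\beta-\beta'\|.
\end{equation}
Put
\[
\nu(\beta,\beta')=(P_b-P)\big[a\,\mathbf 1\{|a|\le h^{-1/2}\}(I_\beta-I_{\beta'})\big],\qquad L=\log(e/h).
\]
Fix $t\ge1$, and recall that $d/b=h^3$. We establish three bounds on $\nu$. With large enough constants, each fails with probability at most $e^{-dt}/3$.

\emph{All distances.} The class $\{I_\beta\}$ has VC dimension at most $d$. Symmetrization, contraction, (F2) and the bounded differences inequality give
\[
\sup_\beta|\nu(\beta,\beta^\circ)|\lesssim h^{-1/2}\sqrt{dt/b}\le ht.
\]

\emph{Very short distances.} The sets $\{I_\beta\ne I_{\beta'}\}$ have at most $(2eb/d)^{2d}\le e^{CdL}$ traces on $2b$ points. By (F2) and \eqref{eq:inc},
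\[
\sup_{\|\beta-\beta'\|\le h^3}|\nu(\beta,\beta')|\lesssim h^{-1/2}h^3(L+t)\lesssim h^2t.
\]

\emph{Intermediate distances.} Let $j_*\lesssim L$ be the least integer with $2^{-j_*}\le h^3$. Consider each radius $r=2^{-i}\in[h,1]$. For $i\le j\le j_*$, take a $2^{-j}$-net of the ball of radius $r$ around $\beta^\circ$, with at most $(3\cdot2^{j-i})^d$ points. The net at level $i$ is $\{\beta^\circ\}$. Link each point at level $j>i$ to a nearest point at level $j-1$, and apply (F1) to the link with
\[
x_{ij}=Cdt\,(j-i+1)\,r/h .
\]
The ratios $r/h\ge1$ form a geometric sequence, so the union bound over all links and radii has the required size. By \eqref{eq:inc}, the sum of $|\nu|$ along any chain is at most a constant times
\[
\sum_{j=i+1}^{j_*}\Big(\sqrt{2^{-j}x_{ij}/b}+h^{-1/2}x_{ij}/b\Big)
\lesssim hr\sqrt t+h^{3/2}L^2rt\lesssim hrt .
\]

If $\|\beta-\beta^\circ\|>1$, use the first bound. Otherwise use the other two, with the smallest dyadic $r\ge\max(h,\|\beta-\beta^\circ\|)$. In both cases $|\nu(\beta,\beta^\circ)|\lesssim th\{h+\rho(\beta,\beta^\circ)\}$, which proves the displayed inequality.

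Finally, let $|a|\le1+|v\cdot Z|$. Then $Pe^{2\lambda|a|}\le2$ for a constant $\lambda>0$, so
\[
Pe^{\lambda a^>}\le1+2e^{-\lambda h^{-1/2}}\le1+Ch^2 .
\]
Markov's inequality gives $\mathbb P(P_ba^>>x)\le\exp(-\lambda bx+Cbh^2)$. Since $bh^2\ge d$, the variable $(P_b+P)a^>/h^2$ is light and can be added to $\Gamma$.
\end{proof}

\begin{Lemma}\label{lem:one}
Let $(\pi,\beta_\pi)$ be either $(1,\beta^*)$ or $(\pi_\tau,\beta_\tau)$ with $\|\tau\|\le c_0$. On one block, $\widehat\rho:=\rho(\widehat\beta,\beta_\pi)\lesssim(1+\Gamma_0)h$ for a light $\Gamma_0$. Moreover,
\[
\E\|\widetilde\beta-\beta_\pi\|^2\lesssim h^2,\qquad\|\E\widetilde\beta-\beta_\pi\|\lesssim h^2 .
\]
\end{Lemma}

\begin{proof}
Quadratic growth, the optimality of $\widehat\beta$ and Lemma~\ref{lem:ep} with $a=BY$ give
\[
\widehat\rho^{\,2}\lesssim R_\pi(\widehat\beta)-R_\pi(\beta_\pi)\le(P-P_b)(\ell_{\widehat\beta}-\ell_{\beta_\pi})\le\Gamma_0h(h+\widehat\rho).
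\]
This is the first claim. If $\widehat\rho<1$, then $\widetilde\beta=\widehat\beta$. Hence $\|\widetilde\beta-\beta_\pi\|\lesssim\widehat\rho$ in all cases, which gives the second claim. The same distinction of cases shows that
\begin{equation}\label{eq:lin}
\|G(\widehat\beta)-G(\beta_\pi)-\nabla G(\beta_\pi)(\widetilde\beta-\beta_\pi)\|\lesssim\widehat\rho^{\,2}
\end{equation}
whenever $G:\R^d\to\R^d$ and its first two derivatives are bounded by $C$.

For the bias, fix a unit vector $v$ and put $s=\psi\,(v\cdot Z)$. We first verify \eqref{eq:inv}. Condition on all the $(Z_i,Y_i,B_i)$. The $U_i$ are then independent, with densities $f_i$ proportional to $p_{Y_i}(\cdot\mid Z_i)$. Almost surely each $f_i'$ is integrable, so $\int f_i'=0$ and $Ps=0$.

Replacing every $U_i$ by $U_i+\lambda v\cdot Z_i$ does not change $V=\min_\beta\sum_i\ell_\beta(O_i)$, because $\beta$ can be replaced by $\beta+\lambda v$. Thus
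\[
\lambda\mapsto\int V(u_1,\dots,u_b)\prod_if_i(u_i-\lambda v\cdot Z_i)\,du
\]
is constant. The product is differentiable in $\lambda$ as an element of $L_1$, and $V$ is bounded. Differentiating at zero and removing the conditioning gives $\E[V\sum_is(O_i)]=0$. By symmetry, \eqref{eq:inv} holds.

Since $\int_x^\infty p_y'=-p_y(x)$, formula \eqref{eq:grad} shows that $P(s\ell_\beta)=v\cdot\nabla R_\pi(\beta)$. Apply Theorem~\ref{thm:bias} with $\theta^\circ=\beta_\pi$. Bound its first term by Lemma~\ref{lem:ep} with $a=(1+s_+)BY$, and its second term by \eqref{eq:inc}. Since $1/b\le h^3$, we obtain
\[
v\cdot\E\nabla R_\pi(\widehat\beta)\le\E[\Gamma h(h+\widehat\rho)]+2Pa^>+C\sqrt{\E\widehat\rho/b}\lesssim h^2 .
\]
As $v$ is arbitrary, $\|\E\nabla R_\pi(\widehat\beta)\|\lesssim h^2$. Now apply \eqref{eq:lin} with $G=\nabla R_\pi$, which vanishes at $\beta_\pi$. This gives $\|\nabla^2R_\pi(\beta_\pi)(\E\widetilde\beta-\beta_\pi)\|\lesssim h^2$. By quadratic growth, the eigenvalues of this Hessian are at least $c$.
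\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:plain}}}]
The first two bounds are Lemma~\ref{lem:one} with $\pi=1$. The blocks are independent and $qb\ge N/2$, so
\[
\E\|\overline\beta_{\rm plain}-\beta^*\|^2\lesssim h^2/q+h^4\lesssim d/(Nh)+h^4 .
\]
The stated block size gives $h\asymp(d/N)^{1/5}$. Finally, $\nabla R(\beta^*)=0$ and $\nabla^2R$ is bounded, so
\begin{equation}\label{eq:quad}
R(\beta)-R(\beta^*)\lesssim\|\beta-\beta^*\|^2\quad\text{for all }\beta .
\end{equation}
\end{proof}

The next lemma shows that tilted calls on one block have almost uncorrelated errors. We relate the answer of the solver to the gradient of the minimal training error, and then integrate by parts in $\tau$. This use of Gaussian perturbations is familiar from the smoothing of optimizers (Berthet et al., 2020).

\begin{Lemma}\label{lem:dec}
Let $h\le w\le1$ and $1\le r\le\alpha$. Let $S$ be a block, and let $\tau$ have independent $N(0,r^2w^2/d)$ coordinates. If $\widetilde\beta$ is computed after thinning $S$ by $\pi_\tau$, then
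\[
\Var\big(\E[\widetilde\beta\mid S]\big)\lesssim\frac{d}{bw}+w^{2\alpha}.
\]
\end{Lemma}

\begin{proof}
Write $\E_B$ for expectation over the thinning and the solver, with $S$ and $\tau$ fixed. Write $\E_\tau$ for expectation over $\tau$ alone. Put
\[
f_\beta=-Y(I_\beta-I_{\beta^*}),\qquad \overline V=\min_\beta P_b(Bf_\beta),\qquad W(\tau)=\E_B\overline V .
\]
In Steps 1 and 2, $\tau$ is fixed with $\|\tau\|\le c_0$.

\emph{Step 1: the gradient of $W$.}
For fixed $S$, the function $W$ is a multilinear polynomial in the numbers $\pi_i=\pi_\tau(Z_i,Y_i)$. It is therefore smooth in $\tau$, and
\[
\nabla W=\frac1b\sum_i\Delta_i\nabla_\tau\pi_i,\qquad
\Delta_i=b\big\{\E_B[\overline V\mid B_i=1]-\E_B[\overline V\mid B_i=0]\big\}.
\]
A minimizer for one value of $B_i$ is a candidate for the other value. Hence
\begin{equation}\label{eq:sand}
\E_B[f_{\widehat\beta}(O_i)\mid B_i=1]\le\Delta_i\le\E_B[f_{\widehat\beta}(O_i)\mid B_i=0].
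\end{equation}
For a unit vector $v$, define
\[
e=v\cdot\nabla_\tau\pi_\tau=-\tfrac14Y\cos(\tau\cdot Z)\,(v\cdot Z),\qquad
a_v=e_+\frac{1-B}{1-\pi_\tau}-e_-\frac{B}{\pi_\tau}.
\]
Use the upper bound in \eqref{eq:sand} where $e\ge0$, and the lower bound elsewhere. This gives
\[
v\cdot\nabla W\le\E_BP_b(a_vf_{\widehat\beta}).
\]
We have $|a_v|\le|v\cdot Z|$ and $\E[a_v\mid U,Z,Y]=e$. Also $ef_\beta=v\cdot m_\beta$, where
\[
m_\beta=\tfrac14\cos(\tau\cdot Z)(I_\beta-I_{\beta^*})Z .
\]
Consequently,
\[
v\cdot\nabla W\le v\cdot P_bm_{\beta_\tau}
+\E_B\Big[v\cdot P(m_{\widehat\beta}-m_{\beta_\tau})+(P_b-P)\{a_v(f_{\widehat\beta}-f_{\beta_\tau})\}\Big].
\]
The map $\beta\mapsto Pm_\beta$ has derivative $-J_\tau$ at $\beta_\tau$, and \eqref{eq:lin} applies to it. Lemma~\ref{lem:ep} bounds the last term with a light variable $\Gamma_v$.

Let $v$ range over a $\frac12$-net of the unit sphere with at most $5^d$ points. Let $\Gamma^*$ be the maximum of these $\Gamma_v$ and of $\Gamma_0$ from Lemma~\ref{lem:one}. The vector
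\[
\varepsilon_\tau=\nabla W(\tau)-P_bm_{\beta_\tau}+J_\tau(\E_B\widetilde\beta-\beta_\tau)
\]
then satisfies $\|\varepsilon_\tau\|\le2\max_vv\cdot\varepsilon_\tau\lesssim h^2\,\E_B(1+\Gamma^*)^2$. We have shown that
\begin{equation}\label{eq:rep}
\E_B\widetilde\beta=\beta_\tau+J_\tau^{-1}\{P_bm_{\beta_\tau}-\nabla W(\tau)+\varepsilon_\tau\},\qquad
\E\|\varepsilon_\tau\|^2\lesssim h^4 .
\end{equation}

\emph{Step 2: the variance of $W$.}
Replacing $O_i$ by a fresh $O'$ increases $\overline V$ by at most $\{|f_{\widehat\beta}(O')|+|f_{\widehat\beta}(O_i)|\}/b$. By (F3),
\[
\Var W(\tau)\le\Var\overline V\le\frac2b\,\E(P+P_b)|I_{\widehat\beta}-I_{\beta^*}| .
\]
By \eqref{eq:inc} and Lemmas~\ref{lem:pop} and \ref{lem:one}, $\E P|I_{\widehat\beta}-I_{\beta^*}|\lesssim h+\|\tau\|$. Since $|I_\beta-I_{\beta^*}|=(1-2I_{\beta^*})(I_\beta-I_{\beta^*})$, Lemma~\ref{lem:ep} shows that replacing $P$ by $P_b$ adds at most $Ch$. Thus
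\begin{equation}\label{eq:varW}
\Var W(\tau)\lesssim(h+\|\tau\|)/b .
\end{equation}

\emph{Step 3: averaging over $\tau$.}
Let $\chi:\R^d\to[0,1]$ be $C$-Lipschitz, equal to $1$ for $\|\tau\|\le c_0/2$ and to $0$ for $\|\tau\|\ge c_0$. By \eqref{eq:rep}, $\E[\widetilde\beta\mid S]$ is a deterministic vector plus
\[
\E_\tau[(1-\chi)\E_B\widetilde\beta]
+\E_\tau[\chi J_\tau^{-1}P_bm_{\beta_\tau}]
+\E_\tau[\chi J_\tau^{-1}\varepsilon_\tau]
-\E_\tau[\chi J_\tau^{-1}\nabla W].
\]
The first term has norm at most $C\,\mathbb P(\|\tau\|>c_0/2)\lesssim w^\alpha$. The second has variance at most $C\,\E\|Z\|^2/b\lesssim d/b$. The third has second moment at most $Ch^4\le Cd/b$.

For the fourth term, let $F(\tau)=W(\tau)-\E W(\tau)$, where the mean is over $S$. Differentiation commutes with this mean, because $\|\nabla W\|\le P_b\|Z\|$. For a unit vector $v$, the field $A(\tau)=\chi(\tau)J_\tau^{-1}v$ is bounded by $C$ and is $C$-Lipschitz, by Lemma~\ref{lem:pop}. In particular, $\|\nabla A\|_{\rm HS}^2\lesssim d$. By (F4), for every $S$,
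\[
\big(v\cdot\E_\tau[\chi J_\tau^{-1}\nabla F]\big)^2=\big(\E_\tau[F\,\delta A]\big)^2
\lesssim\frac d{w^2}\,\E_\tau\big[F^2\mathbf 1\{\|\tau\|\le c_0\}\big].
\]
The right side does not depend on $v$. Take the supremum over $v$, then the mean over $S$, and use \eqref{eq:varW}. The variance of the fourth term is at most
\[
C\,\frac d{w^2}\cdot\frac{h+w}b\lesssim\frac d{bw}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:main}}}]
Up to sign, $\sum_{r=1}^\alpha(-1)^{r-1}\binom\alpha r\beta_{r\tau}-\beta^*$ is the $\alpha$th finite difference of $x\mapsto\beta_{x\tau}$ at zero. If $\alpha\|\tau\|\le c_0$, Lemma~\ref{lem:pop}(ii) bounds its norm by $C\|\tau\|^\alpha$. Lemma~\ref{lem:one} then gives
\[
\|\E[T\mid\tau]-\beta^*\|\lesssim h^2+\|\tau\|^\alpha,\qquad
\E[\|T-\beta^*\|^2\mid\tau]\lesssim h^2+\|\tau\|^{2\alpha}.
\]
These bounds also hold when $\alpha\|\tau\|>c_0$, since $\|T\|\le C$. Averaging over $\tau$ gives
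\[
\|\E T-\beta^*\|\lesssim h^2+w^\alpha,\qquad \Var T\lesssim h^2+w^{2\alpha}.
\]

Given a block $S$, its $k$ values of $T$ are independent and identically distributed. Apply Lemma~\ref{lem:dec} to each of the $\alpha$ terms of $T$. The mean of the $k$ values has variance at most
\[
\Var\E[T\mid S]+\frac{\Var T}{k}\lesssim\frac d{bw}+w^{2\alpha}+\frac{h^3}{w}\lesssim\frac d{bw}+w^{2\alpha}.
\]
The blocks are independent, so
\[
\E\|\overline\beta-\beta^*\|^2\lesssim h^4+w^{2\alpha}+\frac{d}{qbw}.
\]
Together with $qb\ge N/2$ and \eqref{eq:quad}, this is \eqref{eq:main}.

The stated tuning satisfies $d\le b\le N$ and $h\le w^{\alpha/2}\le w$. Each term in \eqref{eq:main} is then at most $w^{2\alpha}$. The number of calls is
\[
\alpha qk\lesssim(N/d)h^2w\le w^{-\alpha}\le\sqrt{N/d}.
\]
The bound on $b$ follows from $3\alpha/(4\alpha+2)<3/4$.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:low}}}]
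For $t\ne0$, put $\lambda_t=2(|t|+|t|^{1/\alpha})$ and
\[
\phi_t(u)=u-t\exp\{-(u-t)^2/(2\lambda_t^2)\}.
\]
Let $\phi_0(u)=u$ and $\eta_t=\frac12\tanh\phi_t$. We have $|t|\le\lambda_t^j/2$ for $1\le j\le\alpha$. Hence the derivatives of $\eta_t$ up to order $\alpha$ are bounded uniformly in $t$, and $\phi_t'\ge\frac12$. Since $\phi_t(t)=0$, the function $\eta_t(u)$ has the sign of $u-t$, and $|\eta_t(u)|\gtrsim\min(|u-t|,1)$.

Let $Q_t$ be the law of $(U,Y)$ with $U$ standard normal and $\E[Y\mid U]=\eta_t(U)$. These laws satisfy the bounds in A2 uniformly in $t$. Since $|\eta_t|\le\frac12$,
\begin{equation}\label{eq:kl}
{\rm KL}(Q_t,Q_0)\lesssim\int(\phi_t-\phi_0)^2\,du\lesssim t^2\lambda_t .
\end{equation}
Let $\mathcal E_t(f)$ be the excess risk under $Q_t$ of a classifier $f$ on the line. At every point between $t$ and $t'$, $f$ disagrees with one of the two Bayes rules. Put $x=\min(|t-t'|,1)$, and integrate over those points whose distance from $t$ lies in $[x/4,x/2]$. This gives
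\begin{equation}\label{eq:sep}
\mathcal E_t(f)+\mathcal E_{t'}(f)\gtrsim\min(|t-t'|^2,1)\qquad\text{whenever }|t|\le2 .
\end{equation}

Under $P^\beta$, let $Z$ be standard normal in $\R^d$, and let $(U,Y)$ have conditional law $Q_{\beta\cdot Z}$. The Bayes rule is the halfspace $\beta$. If $\|\beta\|\le1$, then for any $\beta'$ the event
\[
\{|\beta\cdot Z|\le2,\ |(\beta-\beta')\cdot Z|\ge\|\beta-\beta'\|\}
\]
has probability at least $1/4$. By \eqref{eq:sep}, the excess risks of any classifier under $P^\beta$ and $P^{\beta'}$ add up to at least $c\rho(\beta,\beta')^2$. Taking the classifier to be the halfspace $\beta'$ verifies A3 for $P^\beta$.

For $\epsilon\le1$, the ball of radius $\epsilon$ contains $4^d$ points at mutual distance at least $\epsilon/4$. By \eqref{eq:kl}, each satisfies ${\rm KL}(P^\beta,P^0)\lesssim\epsilon^{2+1/\alpha}$. Choose $\epsilon=c'(d/N)^{\alpha/(2\alpha+1)}$ with $c'$ small. By (F5), every test among these laws based on $N$ observations has average error at least $1/4$.

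A learning rule defines such a test: select the law under which its output has the smallest excess risk. Whenever this test errs, the true excess risk is at least $c\epsilon^2$. The theorem follows.
\end{proof}

\begin{proof}[\textbf{\textsc{Proof of Theorem \ref{thm:np}}}]
For the upper bound we may assume that $N$ is large. Condition on $X$ lying in one cube. The vector $Z$ is bounded, has constant dimension and determines $X$. Thus A1 and A2 hold with a larger constant. By B1, the eigenvalues of $\E ZZ^\top$ are at least $c$.

We next verify A3. Taylor's theorem gives $\beta^\dagger$ with $\|\beta^\dagger\|\le C$ and $|\beta^\dagger\cdot Z-\gamma(X)|\lesssim M^{-\kappa}$. The excess risk over the Bayes rule on the cube is
\[
\mathcal E(\beta)=\E\int_{\gamma(X)}^{\beta\cdot Z}g(u\mid X)\,du .
\]
By B2 and B3, $\mathcal E(\beta^\dagger)\lesssim M^{-2\kappa}$, and
\[
\mathcal E(\beta)\ge c\,\E\min\{(\beta\cdot Z-\gamma(X))^2,1\}\ge c\rho(\beta,\beta^\dagger)^2-CM^{-2\kappa}.
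\]
Moreover, $g'(\gamma(x)\mid x)\ge1/K$ and $g''$ is bounded. So $\mathcal E$ is $c$-strongly convex on a ball of constant radius around $\beta^\dagger$. Outside the concentric ball of half that radius, it exceeds $\mathcal E(\beta^\dagger)+c$. Hence A3 holds with a constant independent of the cube and of $M$, and $\mathcal E(\beta^*)\le\mathcal E(\beta^\dagger)$.

By Chernoff's bound, the cube has fewer than $n_0$ observations with probability at most $e^{-cn_0}$. Otherwise its first $n_0$ observations are independent draws from the conditional law. Theorem~\ref{thm:main} bounds the expected excess risk on the cube by
\[
C\big(n_0^{-2\alpha/(2\alpha+1)}+M^{-2\kappa}+e^{-cn_0}\big)\lesssim M^{-2\kappa},
\]
since $n_0\asymp M^{\kappa(2+1/\alpha)}$. Averaging over the cubes proves the upper bound.

For the lower bound, let $X$ be uniform and let $(U,Y)$ have conditional law $Q_{\gamma(X)}$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^D$. On each of $m^D$ congruent cubes, let $\gamma$ be either zero or $m^{-\kappa}$ times the rescaled copy of this function. These laws satisfy B1--B3 when $K$ is large.

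For $m^D\ge8$, the Varshamov--Gilbert lemma provides at least $2^{m^D/8}$ such boundaries, any two of which differ on at least $m^D/8$ cubes. By \eqref{eq:sep}, the excess risks of any classifier under two of them add up to at least $cm^{-2\kappa}$. By \eqref{eq:kl}, each law is within divergence $Cm^{-\kappa(2+1/\alpha)}$ of the law with $\gamma=0$. Take $m$ to be a large constant multiple of $M$, and apply (F5) as in the preceding proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Annals of Statistics} 47.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P. and Bach, F. (2020). Learning with differentiable perturbed optimizers. \emph{NeurIPS}.

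Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Breiman, L. (1996). Bagging predictors. \emph{Machine Learning} 24.

B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Annals of Statistics} 30.

Chen, X., Jing, W., Liu, W. and Zhang, Y. (2024). Distributed estimation and inference for semiparametric binary response models. \emph{Annals of Statistics} 52.

Elkan, C. (2001). The foundations of cost-sensitive learning. \emph{IJCAI}.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Annals of Statistics} 50.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.

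Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics} 18.

Mammen, E. (1991). Estimating a smooth monotone regression function. \emph{Annals of Statistics} 19.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics} 27.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer.

\emph{Optimal rates of distributional approximation for maximum score estimators and choice of maximizers}. Preprint, arXiv:2612.50438.

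Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. \emph{Journal of Applied Probability} 51.

Politis, D. N. (2024). Scalable subsampling: computation, aggregation and inference. \emph{Biometrika} 111.

Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. \emph{Journal of the American Statistical Association} 113.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zadrozny, B., Langford, J. and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. \emph{ICDM}.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research} 14.

\endgroup
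\end{document}
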